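\documentclass[11pt]{article}

\usepackage{amssymb,amsfonts,amsmath,amsthm}
\usepackage[margin=1.00in]{geometry}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\BB}{\mathbf{B}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\begin{center}
{\large \bf A comparison inequality for small deviations of\\ symmetric random walks in Banach spaces}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vskip 0.3cm

\noindent {\bf Abstract}~~Let $X$ and $Y$ be symmetric random variables in a real separable Banach space
such that $\PP(X \in K) \geq \PP(Y \in K)$ for every closed symmetric convex set $K$. Write $M_n(X)$ for the
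largest norm among the first $n$ partial sums of independent copies of $X$. We prove that, for an absolute
constant $C$, every $n \geq 1$, and all $t > 0$,
\[
\PP\left(M_n(Y) \leq t\right)^{C} \leq C \left(\PP\left(M_n(X) \leq Ct\right) + e^{-n}\right).
\]
No moment, unimodality, or geometric condition is imposed. The proof identifies the exponent
$-\log \PP(M_n(Y) \leq t)$, truncated at $n$, with the expected value of a least squares problem, up to
absolute constants (additive, multiplicative, and in the level $t$). As an application we obtain Chung-type
laws of the iterated logarithm, and a comparison theorem for them, for symmetric random walks in an arbitrary
real separable Banach space.

\vskip 0.3cm

\noindent {\bf Running Head}: Small deviation inequality

\section{Introduction and the main results}

Throughout, $(\BB, \|\cdot\|)$ is a real separable Banach space. For a $\BB$-valued random variable $Y$, let
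$\{Y_n;~n \geq 1\}$ be independent and identically distributed (i.i.d.) copies of $Y$, and put
\[
M_n(Y) = \max_{1 \leq k \leq n} \left\|\sum_{i=1}^{k} Y_i\right\|, ~~n \geq 1.
\]
For symmetric $X$ and $Y$, we write $X \prec Y$ if $\PP(X \in K) \geq \PP(Y \in K)$ for every closed symmetric
convex set $K \subseteq \BB$. This is the peakedness order of Sherman (1955), and it is the superstrong
domination of Kwapie\'{n} and Woyczy\'{n}ski (1992) with constants equal to one. It holds, for instance, if
$X = \alpha(Y) Y$ for an even measurable function $\alpha$ with $|\alpha| \leq 1$. The letter $C$ stands for
absolute constants, which are at least $1$ and may change from line to line.

The effect of such a comparison on the {\it upper} tail of a sum is well understood. For contractions it is
given by Kahane's principle (Ledoux and Talagrand (1991, Theorem 4.4)). From this principle Li, Liang, and
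Rosalsky (2017) derived an inequality between sums with two different normalizations, and then a comparison
theorem for the weak law of large numbers. For the order $\prec$, a theorem of Bednorz and Tkocz (2018) gives
\begin{equation}\label{BT}
\PP(M_n(X) > Ct) \leq C\, \PP(M_n(Y) > t).
\end{equation}
These inequalities say nothing once $\PP(M_n(Y) \leq t)$ is small, and this is the range that governs the lower
limits of $M_n(Y)$. In this range the classical comparison results of Anderson (1955), Sherman (1955), and
Kanter (1977) require unimodality. The order of the small deviation exponent has been described for Gaussian
measures by Kuelbs and Li (1993) and for real-valued L\'{e}vy processes by Aurzada and Dereich (2009). We know of
no earlier comparison inequality or two-sided estimate in this range that covers all symmetric random walks with
constants independent of the space. Our main result is the following lower tail counterpart of (\ref{BT}).

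\begin{theorem}\label{T1}
There is an absolute constant $C$ such that, if $X$ and $Y$ are symmetric $\BB$-valued random variables with
$X \prec Y$, then for every $n \geq 1$ and all $t > 0$,
\begin{equation}\label{main}
\PP\left(M_n(Y) \leq t\right)^{C} \leq C \left(\PP\left(M_n(X) \leq Ct\right) + e^{-n}\right).
\end{equation}
\end{theorem}

For the change of scale studied by Li, Liang, and Rosalsky (2017), it takes the following form.

\begin{corollary}\label{C1}
Let $\varphi$ and $\psi$ be increasing homeomorphisms of $[0, \infty)$ such that $\psi/\varphi$ is nondecreasing
on $(0,\infty)$. Let $V$ be a symmetric $\BB$-valued random variable and let
$T = \varphi(\psi^{-1}(\|V\|)) V/\|V\|$, with $T = 0$ when $V = 0$. Then for every $n \geq 1$ and all $s > 0$,
\[
\PP\left(M_n(T) \leq \varphi(s)/2\right)^{C} \leq C\left(\PP\left(M_n(V) \leq C\psi(s)\right) + e^{-n}\right).
\]
\end{corollary}

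Behind Theorem \ref{T1} is a formula for the small deviation exponent
\[
L_Y(n,t) = 1 + \min\left\{n,~ -\log \PP(M_n(Y) \leq t)\right\}.
\]
Suppose that, after seeing $Y_1, \dots, Y_n$, we may multiply each $Y_i$ by a number $b_i \in [-1,1]$ at the price
$(1-b_i)^2$. The expected price of keeping the walk in the ball of radius $t$ is
\[
D_Y(n,t) = \EE \min\left\{\sum_{i=1}^{n} (1-b_i)^2:~ b \in [-1,1]^n,~
\max_{1 \leq k \leq n}\left\|\sum_{i=1}^{k} b_i Y_i\right\| \leq t\right\}.
\]

\begin{theorem}\label{T2}
There is an absolute constant $C$ such that, for every symmetric $\BB$-valued random variable $Y$, every
$n \geq 1$, and all $t > 0$,
\begin{equation}\label{formula}
D_Y(n,Ct) \leq C L_Y(n,t) \quad \mbox{and} \quad L_Y(n,Ct) \leq C\left(1 + D_Y(n,t)\right).
\end{equation}
\end{theorem}

Thus the exponent of a rare event can be read off from a convex program on a typical sample. The first inequality
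in (\ref{formula}) comes from the convex distance inequality of Talagrand (1995). The second is a converse to it
and is the main point. A related idea appears in Smirnov and Vershynin (2026), who keep a finite-dimensional
symmetric walk in a convex body by discarding steps and bound the number of discarded steps by a Fisher information.

\begin{remark}
The maximum in (\ref{main}) cannot be replaced by the norm of the last sum: take $Y = \pm 1$, take $X$ uniform on
$[-1,1]$, fix a large even $n$, and let $t \downarrow 0$. Identical distribution cannot be dropped either. In
$\ell_1$, let $Y_{2i-1}$ and $Y_{2i}$ be independent and uniform on $\{e_i, -e_i\}$ for $i \leq k$, and let
$Y_i = 0$ for $2k < i \leq n$. Let $X_i = Y_i$ for odd $i$ and $X_i = 0$ for even $i$. The first walk stays in the
unit ball with probability at least $2^{-k}$, whereas the second always reaches norm $k$. This contradicts the
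analogue of (\ref{main}) when $k > C$ and $n$ is large.
\end{remark}

\begin{remark}
We do not know whether the term $e^{-n}$ in (\ref{main}) can always be omitted. It disappears for compound Poisson
processes on $[0,1]$ whose finite symmetric L\'{e}vy measures satisfy $\mu(K^c) \leq \nu(K^c)$ for all nonempty
closed symmetric convex $K$. Indeed, apply (\ref{main}) to the laws $\mu/n + (1 - \mu(\BB)/n)\delta_0$ and
$\nu/n + (1 - \nu(\BB)/n)\delta_0$ and let $n \to \infty$.
\end{remark}

Section 2 contains the proofs. In Section 3 the two theorems are applied to the lower limits of $M_n$.

\section{Proofs of Theorems 1.1 and 1.2}

We write $|\cdot|$ and $|\cdot|_\infty$ for the Euclidean and the maximum norms, and $\dist$ for Euclidean
distance. The vectors $R = (R_i)$ and $U = (U_i)$ have i.i.d. coordinates, uniform on $\{-1,1\}$ and on $[-1,1]$
respectively, and are independent of everything else. For $y \in \BB^n$ define a seminorm on $\RR^n$ by
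\[
N_y(b) = \max_{1 \leq k \leq n}\left\|\sum_{i=1}^{k} b_i y_i\right\|.
\]
With $\mathbf{Y} = (Y_1, \dots, Y_n)$, the variable $N_{\mathbf{Y}}(U)$ has the law of $M_n(U_1Y)$. If $Y$ is
symmetric, then
\begin{equation}\label{signform}
D_Y(n,t) = \EE \min\left\{|R - b|^2:~ b \in [-1,1]^n,~ N_{\mathbf{Y}}(b) \leq t\right\}.
\end{equation}
The plan is to bound $D_Y$ by $L_Y$, then $L_{U_1Y}$ by $D_Y$, and then $L_Y$ by $L_{U_1Y}$. The comparison of
$X$ with $Y$ is made while the uniform multipliers are present.

We use three known results. The first is Theorem 4.1.1 of Talagrand (1995).

\begin{lemma}\label{Tal}
Let $P$ be a product probability measure on $\Omega^n$, where $\Omega$ is countable, and let $P(G) > 0$. Let
$d(y,G)^2$ be the minimum of $\sum_{i} \rho\{z: z_i \neq y_i\}^2$ over all probability measures $\rho$ on $G$.
Then $\int \exp(d(y,G)^2/4)\, dP(y) \leq 1/P(G)$. In particular, for nonempty $A \subseteq \{-1,1\}^n$,
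\[
\EE \exp\left(\dist(R, \conv A)^2/16\right) \leq 1/\PP(R \in A).
\]
\end{lemma}

The second is the partition theorem of Yao and Yao (1985), in the form given by Lehec (2009, Theorem 3 and
Proposition 4).

\begin{lemma}\label{YY}
For every symmetric absolutely continuous probability measure on $\RR^d$, there are $2^d$ closed convex cones, each
of measure $2^{-d}$, such that every half-space $\{w: \langle \theta, w\rangle \geq 0\}$ contains one of them.
\end{lemma}

The third goes back to Sherman (1955) and Kanter (1977). We include its short proof.

\begin{lemma}\label{peak}
{\bf (i)}~Let $\xi$ and $\zeta$ be random vectors in $\RR^n$, each having independent coordinates with even
log-concave densities. Suppose that $\PP(|\xi_i| \leq s) \geq \PP(|\zeta_i| \leq s)$ for all $i$ and $s$. Then
$\EE F(\xi) \geq \EE F(\zeta)$ for every even log-concave $F: \RR^n \to [0,1]$.

{\bf (ii)}~If $X \prec Y$, then $L_{U_1X}(n,t) \leq L_{U_1Y}(n,t)$.
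\end{lemma}

\noindent {\it Proof}~~We replace one coordinate at a time and use the theorem of Pr\'{e}kopa (1973) that
marginals of log-concave functions are log-concave. In (i), integrating out all coordinates but one leaves an even
log-concave function on $\RR$, which is nonincreasing on $[0,\infty)$. In (ii), fix $U_i$ and all $y_j$,
$j \neq i$. Then $y_i \mapsto \PP(N_y(U) \leq t \mid U_i)$ is even, log-concave, and upper semicontinuous. Its
upper level sets are closed, symmetric, and convex, so its mean under the law of $X$ is at least its mean under the
law of $Y$. ~$\Box$

\begin{lemma}\label{easy}
If $Y$ is symmetric and takes countably many values, then $D_Y(n,t) \leq 40 L_Y(n,t)$.
\end{lemma}

\noindent {\it Proof}~~The choice $b = 0$ gives $D_Y(n,t) \leq n$. So assume that $p = \PP(M_n(Y) \leq t) > 0$,
and put $\Lambda = \log(2/p)$. The set $G = \{z: \PP(N_z(R) \leq t) \geq p/2\}$ satisfies
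$\PP(\mathbf{Y} \in G) \geq p/2$.

Fix $y \in \BB^n$ and $z \in G$, and let $I = \{i: z_i = y_i\}$. There are signs $\eta \in \{-1,1\}^{I^c}$ for which
$A = \{\varepsilon \in \{-1,1\}^{I}: N_z(\varepsilon, \eta) \leq t\}$ has probability at least $p/2$. Let
$u(\varepsilon)$ be the point of $\conv A$ nearest to $\varepsilon$. Let $b^z$ equal $(u(R_I) - u(-R_I))/2$ on $I$
and $0$ off $I$. Then $b^z \in [-1,1]^n$ and $N_y(b^z) = N_z(b^z) \leq t$, because $\eta$ cancels in the difference.
By Lemma \ref{Tal} and Jensen's inequality, $\EE \sum_{i \in I}(R_i - b^z_i)^2 \leq 16\Lambda$.

Now let $\rho$ attain $d(y,G)$ and put $b = \int b^z d\rho(z)$. Then $b \in [-1,1]^n$, $N_y(b) \leq t$, and
\[
\EE|R - b|^2 \leq 32\Lambda + 2 d(y,G)^2.
\]
Since $\EE\, d(\mathbf{Y},G)^2 \leq 4\Lambda$, (\ref{signform}) gives $D_Y(n,t) \leq 40\Lambda$. ~$\Box$

\vskip 0.3cm

The next lemma shows that $d$ auxiliary coefficients, of any size, can be removed at a price of order $d$.

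\begin{lemma}\label{section}
Let $\Gamma \subseteq \RR^{N} \times \RR^{d}$ be closed, symmetric, and convex, and let
$\Gamma_0 = \{u: (u,0) \in \Gamma\}$. Suppose that $(u(\varepsilon), w(\varepsilon)) \in \Gamma$ for each
$\varepsilon \in \{-1,1\}^N$, and put $\Delta = \EE|R - u(R)|^2$. Then
\[
\EE \dist(R, \Gamma_0)^2 \leq 4\Delta + 72 d.
\]
\end{lemma}

\noindent {\it Proof}~~We may assume that $d \geq 1$. Replacing $u$ and $w$ by their odd parts does not increase
$\Delta$, so we may also assume that they are odd. The set
$A = \{\varepsilon: |\varepsilon - u(\varepsilon)|^2 \leq 2\Delta\}$ is symmetric and has probability at least $1/2$.

We claim that there are sets $A_1, \dots, A_{2^d} \subseteq A$, each of probability at least $2^{-d-1}$, such that
\begin{equation}\label{cells}
\mbox{for every unit vector } \theta \in \RR^d \mbox{ there is a } k \mbox{ with }
\langle \theta, w(\varepsilon)\rangle \geq 0 \mbox{ for all } \varepsilon \in A_k.
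\end{equation}
For $h > 0$, convolve the law of $w(R)$ given $R \in A$ with the uniform law on the ball of radius $h$, and apply
Lemma \ref{YY}. Let $A_k$ consist of those $\varepsilon \in A$ for which $w(\varepsilon)$ is within distance $h$ of
the $k$th cone. These sets have the required probability and satisfy (\ref{cells}) with $-h$ in place of $0$. There
are only finitely many possible families $(A_k)$, so one of them occurs for arbitrarily small $h$. This proves the claim.

Put $r(\varepsilon) = \max_k \dist(\varepsilon, \conv A_k)$. By Lemma \ref{Tal},
$\EE \exp(r(R)^2/16) \leq 2^{2d+1}$, and hence $\EE\, r(R)^2 \leq 36 d$. Fix $\varepsilon$. Let $Q$ be the set of
points $(u,w)$ in the convex hull of $\{(u(\eta), w(\eta)): \eta \in A\}$ that satisfy
$|u - \varepsilon| \leq r(\varepsilon) + \sqrt{2\Delta}$. It is a compact convex subset of $\Gamma$. For every $k$,
it contains a convex combination of the points $(u(\eta), w(\eta))$, $\eta \in A_k$. By (\ref{cells}), its
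projection on $\RR^d$ cannot be strictly separated from $0$, and so contains $0$. Thus
$\dist(\varepsilon, \Gamma_0) \leq r(\varepsilon) + \sqrt{2\Delta}$, and the lemma follows. ~$\Box$

\vskip 0.3cm

From now on $\delta = 1/48$. For a seminorm $N$ on $\RR^n$ and $r > 0$, put
\[
\Delta(N,r) = \EE \min\left\{|R - u|^2:~ |u|_\infty \leq 1 + \delta,~ N(u) \leq r\right\}.
\]
A bound on this price at a single level does not bound the volume of $\{N \leq r\}$ from below, since that set
could be very thin. The following key lemma excludes thinness. After a small set of values of $Y$ is removed, the
price decays as a power of the level.

\begin{lemma}\label{decay}
Let $Y$ be symmetric with countably many values, and suppose that $D = D_Y(n,t) \leq 10^{-6} n$. Then there are a
symmetric set $S \subseteq \BB$ with $n\PP(Y \notin S) \leq 10^4 D$ and an even function
$\alpha: S \to [1/2,1]$ with the following property. If $W$ has the law of $Y$ given $Y \in S$, and
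$\mathbf{W}'$ consists of $n$ independent copies of $W' = \alpha(W)W$, then
\[
\EE\, \Delta\left(N_{\mathbf{W}'},~ 14 m^2 t\right) \leq C D/m \quad \mbox{for every integer } m \geq 1.
\]
\end{lemma}

\noindent {\it Proof}~~{\it Step 1: choice of $S$ and $\alpha$.} Let $b^0(y)$ be the unique minimizer of
$\sum_i (1-b_i)^2$ on the set $\{b \in [-1,1]^n: N_y(b) \leq t\}$. It is an even function of $y$. With $\tau$
denoting the cyclic shift of $n$ coordinates, put $b(y) = n^{-1}\sum_{s=1}^{n} \tau^{-s} b^0(\tau^s y)$. A sum over
a cyclic interval is a signed sum of at most three partial sums. Hence
\begin{equation}\label{rule}
N_y(b(y)) \leq 3t, \qquad |b_i(y)|\, \|y_i\| \leq 2t, \qquad \EE \sum_{i=1}^{n} (1 - b_i(\mathbf{Y}))^2 \leq D.
\end{equation}
Since $b(\tau y) = \tau b(y)$, the even functions
\[
a(v) = \EE\left(b_i(\mathbf{Y}) \mid Y_i = v\right), \qquad
g(v) = \EE\left((1 - b_i(\mathbf{Y}))^2 \mid Y_i = v\right),
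\]
defined on the atoms of $Y$, do not depend on $i$. Moreover $n \EE g(Y) \leq D$. Let $S = \{g \leq 10^{-4}\}$ and
$p = \PP(Y \notin S)$. Then $np \leq 10^4 D$ and $p \leq 0.01$. On $S$ we have $0.99 \leq a(v) \leq 1$, and so
$\|v\| \leq 4t$ by (\ref{rule}). Put $\alpha = (1-p)a$. Then $1 \leq 1/\alpha \leq 0.99^{-2} \leq 1 + \delta$ on $S$.

{\it Step 2: averaging over subsamples.} For $i \leq n$, $l \leq m$, and $j \leq m^2$, let $Z_{il}$ be copies of
$Y$ and let $W_{ij}$ be copies of $W$, all independent. Put
\[
Y_i^{lj} = \left\{\begin{array}{ll} Z_{il} & \mbox{if } Z_{il} \notin S,\\
W_{ij} & \mbox{if } Z_{il} \in S,\end{array}\right.
\qquad T_i f = \frac{1}{m^3} \sum_{l,j} f\left(Y_i^{lj}\right).
\]
Each $Y_i^{lj}$ has the law of $Y$. For fixed $s$, the $m$ variables $Y_i^{l,\,l+s}$, $l \leq m$, are independent,
where the second index is taken modulo $m^2$. Averaging over $s$, we get
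\[
\EE T_i f = \EE f(Y), \qquad \Var(T_i f) \leq m^{-1} \Var f(Y).
\]
The same two relations hold for a tensor product of the operators $T_i$ acting on a function of several variables.
Indeed, the component indexed by a set $I$ in the Hoeffding decomposition is mapped to a function that is centered
in each block of variables indexed by $I$. The images are thus orthogonal, and the squared norm of that component is
multiplied by at most $m^{-|I|}$.

Let $\beta_{ij}$ be obtained from the function $b_i$ by setting its $i$th argument equal to $W_{ij}$ and applying
$T_k$ in the $k$th argument for each $k \neq i$. Let $\theta_i$ be the proportion of the indices $l$ with
$Z_{il} \in S$. Then $|\theta_i \beta_{ij}| \leq 1$ and
\[
\EE\left(\beta_{ij} - a(W_{ij})\right)^2 \leq \frac{\EE g(W)}{m} \leq \frac{2D}{nm}, \qquad
\EE\left(\theta_i - (1-p)\right)^2 \leq \frac{p}{m}.
\]
Summing over the $nm^2$ pairs $(i,j)$ gives
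\begin{equation}\label{energy}
\EE \sum_{i,j}\left(\theta_i \beta_{ij} - \alpha(W_{ij})\right)^2 \leq C m D.
\end{equation}
Apply the first inequality in (\ref{rule}) to $y = (Y_i^{l_i j_i})_{i \leq n}$, average the partial sums over all
choices of $(l_i, j_i)_{i \leq n}$, and multiply by $m^2$. We obtain real numbers $w_{il}$ such that
\begin{equation}\label{blocks}
\left\|\sum_{i=1}^{k}\left(\sum_{j=1}^{m^2} \theta_i \beta_{ij} W_{ij}
+ \sum_{l:\, Z_{il} \notin S} w_{il} Z_{il}\right)\right\| \leq 3m^2 t, \quad 1 \leq k \leq n.
\end{equation}
The number $d$ of pairs $(i,l)$ with $Z_{il} \notin S$ has mean $mnp \leq CmD$.

{\it Step 3: removing the vectors $Z_{il}$.} Carry out Step 2 with $R_{ij}W_{ij}$ in place of $W_{ij}$, which
changes no distribution, and condition on all $Z_{il}$ and $W_{ij}$. Write $W'_{ij} = \alpha(W_{ij})W_{ij}$. Let
$\Gamma$ be the closed symmetric convex set of those $(u,w) \in \RR^{nm^2} \times \RR^d$ for which
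$|u_{ij}| \leq 1/\alpha(W_{ij})$ and
\[
\left\|\sum_{i=1}^{k}\left(\sum_{j=1}^{m^2} u_{ij} W'_{ij}
+ \sum_{l:\, Z_{il} \notin S} w_{il} Z_{il}\right)\right\| \leq 3m^2 t, \quad 1 \leq k \leq n.
\]
By (\ref{blocks}), $\Gamma$ contains a point with $u_{ij} = R_{ij}\theta_i\beta_{ij}/\alpha(W_{ij})$. By
(\ref{energy}), the unconditional mean of $|R - u|^2$ is at most $CmD$. Lemma \ref{section} therefore provides
$\tilde{u} \in \Gamma_0$ with $\EE|R - \tilde{u}|^2 \leq CmD$.

Order the pairs $(i,j)$ lexicographically. Each term $\tilde{u}_{ij}W'_{ij}$ has norm at most $4t$, so every partial
sum of these terms has norm at most $7m^2t$. Cut the sequence into $m^2$ consecutive pieces of length $n$. Within
each piece, the partial sums have norm at most $14m^2t$, and the vectors $W'_{ij}$ form a copy of $\mathbf{W}'$.
Since $|\tilde{u}|_\infty \leq 1 + \delta$, we conclude that
$m^2\, \EE \Delta(N_{\mathbf{W}'}, 14m^2t) \leq CmD$. ~$\Box$

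\vskip 0.3cm

We next turn prices at all levels into a volume bound. The digit by digit scheme in the proof is in the spirit of the
rounding argument of Lov\'{a}sz, Spencer, and Vesztergombi (1986).

\begin{lemma}\label{volume}
For every seminorm $N$ on $\RR^n$ and all positive numbers $r_k$, $k \geq 0$,
\[
\PP\left(N(U) \leq 2\sum_{k=0}^{\infty} 8^{-k} r_k\right) \geq \exp\left(-C\sum_{k=0}^{\infty} \Delta(N,r_k)\right).
\]
\end{lemma}

\noindent {\it Proof}~~Write $\Delta_k = \Delta(N,r_k)$. Consider the even convex function
\[
H_k(x) = \min\left\{|c|^2:~ |c|_\infty \leq 1/16,~ N(x - c) \leq r_k\right\}, \qquad \min \emptyset = +\infty.
\]

{\it Step 1.} We show that, for every $\kappa > 0$,
\begin{equation}\label{jac}
\EE e^{-\kappa H_k(U)} \geq \exp\left(-\left(\kappa + \delta^{-2}\log(1/\delta)\right)\Delta_k\right).
\end{equation}
Let $P$ be the nearest point map onto $\{u: |u|_\infty \leq 1+\delta,~ N(u) \leq r_k\}$, and let $c(x) = x - P(x)$.
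The map $c$ is $1$-Lipschitz, and $\langle P(x) - P(x'), c(x) - c(x')\rangle \geq 0$. Since $|c|^2$ is convex,
Jensen's inequality in each coordinate gives $\EE|c(U)|^2 \leq \EE|c(R)|^2 = \Delta_k$.

Let $\sigma: \RR \to \RR$ be continuous and odd, with slope $1$ on $[-\delta, \delta]$ and slope $\delta$ elsewhere.
Letting $\sigma$ act on each coordinate, define the Lipschitz map
\[
\Phi(x) = P(x) + \sigma(c(x)), \quad x \in [-1,1]^n.
\]
It has the following four properties.

(a) $\Phi(x) \in [-1,1]^n$. Indeed, $\Phi_i(x) = x_i$ if $|c_i(x)| \leq \delta$. If $c_i(x) > \delta$, then
$-1 \leq P_i(x) + \delta \leq \Phi_i(x) \leq x_i$. The case $c_i(x) < -\delta$ is symmetric.

(b) $H_k(\Phi(x)) \leq |c(x)|^2$. This holds because $|c_i(x)| \leq 2 + \delta$, so that
$|\sigma(c_i(x))| \leq 3\delta = 1/16$.

(c) $\Phi$ is injective. If $\Phi(x) = \Phi(x')$, then
$\langle \sigma(c(x)) - \sigma(c(x')), c(x) - c(x')\rangle \leq 0$. As $\sigma$ is strictly increasing,
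$c(x) = c(x')$, and then $P(x) = P(x')$.

(d) $|\det \Phi'(x)| \geq \delta^{|c(x)|^2/\delta^2}$ for almost every $x$. To see this, let
$J = \{i: |c_i(x)| > \delta\}$, a set with at most $|c(x)|^2/\delta^2$ elements, and let $\Pi_J$ be the coordinate
projection. The gradient of $c_i$ vanishes almost everywhere on $\{|c_i| = \delta\}$, so
$\Phi' = {\rm Id} - (1-\delta)\Pi_J c'$ almost everywhere. This matrix has the same determinant as its $J \times J$
block. All singular values of that block are at least $\delta$, since $c'$ has operator norm at most $1$.

By (a)--(d) and the change of variables formula,
\[
\EE e^{-\kappa H_k(U)} \geq \EE\left(e^{-\kappa H_k(\Phi(U))}\, |\det \Phi'(U)|\right)
\geq \EE \exp\left(-\left(\kappa + \delta^{-2}\log(1/\delta)\right)|c(U)|^2\right).
\]
Jensen's inequality now gives (\ref{jac}).

{\it Step 2.} Let $\xi$ have i.i.d. coordinates with density $\frac{15}{16}(1 - x^2)^2$ on $[-1,1]$. For
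$0 \leq h \leq 1/2$, the law of $h + (1-h)\xi_1$ has the density
\[
f_h(x) = (1-h)^{-5}\left(1 - \frac{2h}{1+x}\right)_{+}^{2}
\]
with respect to the law of $\xi_1$. We have $|f_h(x) - 1| \leq Ch/(1+x)$ and $\EE(1 + \xi_1)^{-2} < \infty$. Hence
$\EE f_h(\xi_1)^2 \leq 1 + C_0h^2$ for an absolute constant $C_0$. Negative shifts are handled by reflection.

Given $z \in [-1/2,1/2]^n$, put $\xi'_i = (1 - |z_i|)\xi_i$. The density of $z + \xi'$ with respect to the law of
$\xi$ has second moment at most $e^{C_0|z|^2}$. By Lemma \ref{peak} (i) and the Cauchy--Schwarz inequality,
\[
\left(\EE e^{-\kappa H_k(U)}\right)^2 \leq \left(\EE e^{-\kappa H_k(\xi')}\right)^2
\leq e^{C_0|z|^2}\, \EE e^{-2\kappa H_k(\xi - z)}.
\]
Taking $\kappa = 32C_0$ in (\ref{jac}), we obtain
\begin{equation}\label{shift}
\EE e^{-64C_0 H_k(\xi - z)} \geq e^{-C_0|z|^2 - C\Delta_k}, \quad z \in [-1/2,1/2]^n.
\end{equation}

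{\it Step 3.} Let $\xi^0, \xi^1, \dots$ be independent copies of $\xi$, and let $c^{-1} = 0$. If $c^{k-1}$ has been
defined and $H_k(\xi^k + 8c^{k-1}) < \infty$, let $c^k$ be the corresponding minimizer. Otherwise the construction
stops. Let $\Omega_k$ be the event that $c^k$ is defined. By (\ref{shift}) with $z = -8c^{k-1}$,
\[
\EE\left(e^{-64C_0|c^k|^2};~ \Omega_k\right) \geq e^{-C\Delta_k}\, \EE\left(e^{-64C_0|c^{k-1}|^2};~ \Omega_{k-1}\right).
\]
Hence $\PP(\bigcap_k \Omega_k) \geq \exp(-C\sum_k \Delta_k)$. On this event the $c^k$ are bounded, so
\[
\zeta = \sum_{k=0}^{\infty} 8^{-k}\xi^k = \sum_{k=0}^{\infty} 8^{-k}\left(\xi^k + 8c^{k-1} - c^k\right)
\quad \mbox{satisfies} \quad N(\zeta) \leq \sum_{k=0}^{\infty} 8^{-k} r_k.
\]
The coordinates of $\zeta$ are independent, with even log-concave densities bounded by $15/16$. The coordinates of
$U/2$ have density $1$ on $[-1/2,1/2]$. Lemma \ref{peak} (i) completes the proof. ~$\Box$

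\vskip 0.3cm

The last lemma removes the uniform multipliers.

\begin{lemma}\label{back}
If $Y$ is symmetric, then $L_Y(n,8t) \leq 17 L_{U_1Y}(n,t)$.
\end{lemma}

\noindent {\it Proof}~~Put $\ell = L_{U_1Y}(n,t)$. If $\ell > n/16$, then $L_Y(n,8t) \leq 1 + n \leq 17\ell$. So
assume that $\ell \leq n/16$. The vector $U$ has the law of $(R + U)/2$. Let $R'$ be an independent copy of $R$.
Conditioning on $U$ and $\mathbf{Y}$ and using the Cauchy--Schwarz inequality, we get
\[
e^{2 - 2\ell} = \PP\left(N_{\mathbf{Y}}(R + U) \leq 2t\right)^2 \leq \PP\left(N_{\mathbf{Y}}((R - R')/2) \leq 2t\right).
\]
Given $R$ and $R'$, the terms $R_iY_i$ with $R_i \neq R'_i$ are independent copies of $Y$. By Hoeffding's
inequality, there are fewer than $n/4$ of them with probability at most $e^{-n/8} \leq e^{-2\ell}$. Thus
$\PP(M_{\lceil n/4 \rceil}(Y) \leq 2t) \geq e^{-2\ell}$. Joining four independent pieces gives
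$\PP(M_n(Y) \leq 8t) \geq e^{-8\ell}$. ~$\Box$

\vskip 0.3cm

\noindent {\it Proof of Theorem \ref{T2}}~~We show that every symmetric $Y$ satisfies
\begin{equation}\label{two}
D_Y(n,Ct) \leq C L_Y(n,t) \quad \mbox{and} \quad L_{U_1Y}(n,Ct) \leq C(1 + D_Y(n,t)).
\end{equation}
Together with Lemma \ref{back}, this gives (\ref{formula}).

Choose a measurable map $\pi: \BB \to \BB$ with countable range such that $\|\pi(v) - v\| \leq t/n$ for all $v$. The
seminorms associated with $(R_iY_i)_{i \leq n}$ and $(R_i\pi(Y_i))_{i \leq n}$ differ by at most $t$ on $[-1,1]^n$.
After enlarging $C$, it therefore suffices to prove (\ref{two}) when $Y$ takes countably many values. The first
inequality is then Lemma \ref{easy}.

The second inequality is trivial if $D = D_Y(n,t) > 10^{-6}n$. Otherwise take $S$, $\alpha$, and $W$ from
Lemma \ref{decay}. Apply Lemma \ref{volume} to $N_{\mathbf{W}'}$ with $r_k = 14 \cdot 4^k t$. Jensen's inequality and
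Lemma \ref{decay} with $m = 2^k$ give
\[
\PP\left(N_{\mathbf{W}'}(U) \leq 56t\right) \geq \exp\left(-C\sum_{k=0}^{\infty} \EE\Delta(N_{\mathbf{W}'}, r_k)\right)
\geq e^{-CD}.
\]
Since $\alpha \geq 1/2$, Lemma \ref{peak} (i) allows us to replace each multiplier $\alpha(W_i)U_i$ by $U_i/2$. Thus
$\PP(M_n(U_1W) \leq 112t) \geq e^{-CD}$. Finally $\PP(Y \in S)^n \geq e^{-2n\PP(Y \notin S)} \geq e^{-CD}$, and so
\[
\PP\left(M_n(U_1Y) \leq 112t\right) \geq \PP(Y \in S)^n\, \PP\left(M_n(U_1W) \leq 112t\right) \geq e^{-CD}.
\]
This proves (\ref{two}). ~$\Box$

\vskip 0.3cm

\noindent {\it Proof of Theorem \ref{T1}}~~By (\ref{two}), $L_{U_1Y}(n,C_1t) \leq C_1L_Y(n,t)$ for an absolute
constant $C_1$. By Lemma \ref{back} and Lemma \ref{peak} (ii),
\[
L_X(n,8C_1t) \leq 17 L_{U_1X}(n,C_1t) \leq 17 L_{U_1Y}(n,C_1t) \leq 17C_1 L_Y(n,t).
\]
Since $e^{1 - L_X(n,s)} = \max\{\PP(M_n(X) \leq s),\, e^{-n}\}$, and likewise for $Y$, (\ref{main}) follows. ~$\Box$

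\vskip 0.3cm

\noindent {\it Proof of Corollary \ref{C1}}~~The events $\{\|T\| \leq \varphi(s)\}$ and $\{\|V\| \leq \psi(s)\}$
coincide. Let $q$ be their probability. The inequality $M_n(T) \leq \varphi(s)/2$ forces
$\|T_i\| \leq \varphi(s)$ for all $i \leq n$, so we may assume that $q > 0$. Let $T^{\circ}$ and $V^{\circ}$ be $T$
and $V$ conditioned on this event. Since $\psi/\varphi$ is nondecreasing,
$V^{\circ}/\psi(s) \prec T^{\circ}/\varphi(s)$. By Theorem \ref{T1},
\begin{align*}
\PP\left(M_n(T) \leq \varphi(s)/2\right)^C & \leq q^n\, \PP\left(M_n(T^{\circ}) \leq \varphi(s)/2\right)^C\\
& \leq C\left(q^n\, \PP\left(M_n(V^{\circ}) \leq C\psi(s)\right) + e^{-n}\right)\\
& \leq C\left(\PP\left(M_n(V) \leq C\psi(s)\right) + e^{-n}\right). \quad \Box
\end{align*}

\section{An application}

We now study the lower limits of $M_n$, the subject of the law of the iterated logarithm of Chung (1948). For
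real-valued variables, see Jain and Pruitt (1975) under a second moment condition and Einmahl and Mason (1994)
without one. For finite-dimensional variables, see de Acosta (1983). Our first result supplies norming sequences for
every nondegenerate symmetric walk in $\BB$.

\begin{theorem}\label{T3}
Let $X$ be a symmetric $\BB$-valued random variable with $\PP(X \neq 0) > 0$. For $\theta > 0$ and $n \geq 3$, put
\[
t_n(\theta) = \inf\left\{t > 0:~ D_X(n,t) \leq \theta \log\log n\right\}.
\]
There is an absolute constant $K$ such that, almost surely (a.s.),
\[
\liminf_{n \to \infty} \frac{M_n(X)}{t_n(K)} \geq \frac{1}{K} \quad \mbox{and} \quad
\liminf_{n \to \infty} \frac{M_n(X)}{t_n(1/K)} \leq K.
\]
\end{theorem}

We do not claim that the two sequences in Theorem \ref{T3} always have the same order. For a prescribed norming
sequence of moderate growth there is an exact criterion.

\begin{theorem}\label{T4}
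Let $X$ be a symmetric $\BB$-valued random variable. Let $\{a_n;~n \geq 1\}$ be a nondecreasing sequence of positive
numbers such that
\begin{equation}\label{doubling}
A = \sup_{n \geq 1} a_{2n}/a_n < \infty.
\end{equation}
Then
\[
\liminf_{n \to \infty} \frac{M_n(X)}{a_n} < \infty ~\mbox{ a.s.} \quad \mbox{or} \quad
\lim_{n \to \infty} \frac{M_n(X)}{a_n} = \infty ~\mbox{ a.s.}
\]
according as the series
\begin{equation}\label{series}
\sum_{j=1}^{\infty} \exp\left(-D_X(2^j, \lambda a_{2^j})\right)
\end{equation}
diverges for some $\lambda > 0$ or converges for all $\lambda > 0$.
\end{theorem}

\begin{corollary}\label{C2}
{\rm (Comparison theorem for Chung's law).} Let $\{a_n;~n \geq 1\}$ be as in Theorem \ref{T4}.

{\bf (i)}~If $X \prec Y$ and $\liminf_{n} M_n(Y)/a_n < \infty$ a.s., then $\liminf_{n} M_n(X)/a_n < \infty$ a.s.

{\bf (ii)}~Let $\varphi$, $\psi$, $V$, and $T$ be as in Corollary \ref{C1}. Suppose that
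$h = \psi \circ \varphi^{-1}$ satisfies $\sup_{s > 0} h(2s)/h(s) < \infty$, and put $b_n = h(a_n)$. If
$\liminf_{n} M_n(T)/a_n < \infty$ a.s., then $\liminf_{n} M_n(V)/b_n < \infty$ a.s.
\end{corollary}

\begin{remark}
Let $0 < r < p \leq 2$ and let $T$ be symmetric. By Corollary \ref{C2} (ii), if the lower limit of
$M_n(T)/(n/\log\log n)^{1/p}$ is a.s. finite, then so is that of $M_n(V)/(n/\log\log n)^{1/r}$, where
$V = \|T\|^{p/r - 1}T$.
\end{remark}

In the proofs we drop $X$ from the notation, and $C$ is a fixed constant for which the results of Section 1 hold. The
function $D(n,t)$ is nondecreasing in $n$ and nonincreasing in $t$. Joining and cutting sequences of multipliers shows that
\begin{equation}\label{addit}
D(2n,2t) \leq 2D(n,t) \quad \mbox{and} \quad D(mn,t) \geq mD(n,2t), \quad m \geq 1.
\end{equation}
We need one more lemma, whose proof is a standard last exit argument.

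\begin{lemma}\label{BC}
If $s_j > 0$ and $\sum_j \PP(M_{2^{j+1}} \leq s_j) = \infty$, then a.s. $M_{2^j} \leq 2s_j$ for infinitely many $j$.
\end{lemma}

\noindent {\it Proof}~~Otherwise $q = \PP(M_{2^j} > 2s_j \mbox{ for all } j > i_0) > 0$ for some $i_0$. For
$i \geq i_0$, let $M'$ denote the maxima of the walk restarted from $0$ at time $2^{i+1}$, and put
\[
E_i = \left\{M_{2^{i+1}} \leq s_i\right\} \cap \left\{M'_{2^j} > 2s_j \mbox{ for all } j > i\right\}.
\]
On $E_i$ we have $M_{2^{j+1}} > s_j$ for all $j > i$, so the events $E_i$ are disjoint. But
$\PP(E_i) \geq q\, \PP(M_{2^{i+1}} \leq s_i)$, which contradicts the divergence of the series. ~$\Box$

\vskip 0.3cm

\noindent {\it Proof of Theorem \ref{T3}}~~We have $D(n,t) \to 0$ as $t \to \infty$, and
$D(n,t) \geq n\PP(\|X\| > 4t)/4$. Hence $0 < t_n(\theta) < \infty$ for large $n$. Take $K = 8C$, and let $j$ be large.

Put $u_j = K^{-1}\max\{t_n(K): 2^j \leq n < 2^{j+1}\}$. For the maximizing $n$ we have $2Cu_j < t_n(K)$. By
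(\ref{addit}) and (\ref{formula}),
\[
K\log\log 2^j \leq D(n, 2Cu_j) \leq 2D(2^j, Cu_j) \leq 2CL(2^j, u_j).
\]
Thus $\PP(M_{2^j} \leq u_j) \leq e\,(j\log 2)^{-4}$. The Borel--Cantelli lemma and the monotonicity of $M_n$ give the
first assertion.

Put $v_j = 2t_{2^j}(1/K)$. By (\ref{formula}), $L(2^j, Cv_j) \leq C + (\log j)/8$, which is less than $2^j$. Hence
\[
\PP\left(M_{2^{j+1}} \leq 2Cv_j\right) \geq \PP\left(M_{2^j} \leq Cv_j\right)^2 \geq e^{-2C} j^{-1/4}.
\]
By Lemma \ref{BC}, a.s. $M_{2^j} \leq 4Cv_j = Kt_{2^j}(1/K)$ for infinitely many $j$. ~$\Box$

\vskip 0.3cm

\noindent {\it Proof of Theorem \ref{T4}}~~Put $p_j(\lambda) = \PP(M_{2^j} \leq \lambda a_{2^j})$, and let
$q_j(\lambda)$ be the $j$th term of (\ref{series}). If $\sum_j p_j(\lambda) = \infty$ for some $\lambda$, then
Lemma \ref{BC} and (\ref{doubling}) give $\liminf_n M_n/a_n \leq 2A\lambda$ a.s. If $\sum_j p_j(\lambda) < \infty$
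for all $\lambda$, then the Borel--Cantelli lemma, monotonicity, and (\ref{doubling}) give $M_n/a_n \to \infty$ a.s.

Cutting the walk into $2^r$ pieces, and using (\ref{addit}), we get
\[
p_{j+r}(\lambda) \leq p_j(2A^r\lambda)^{2^r} \quad \mbox{and} \quad
q_{j+r}(\lambda) \leq q_j(2A^r\lambda)^{2^r}, \quad r \geq 1.
\]
Consequently,
\begin{equation}\label{powers}
\sum_j p_j(\lambda) < \infty ~~\forall~\lambda > 0 \quad \mbox{implies} \quad
\sum_j p_j(\lambda)^{1/C} < \infty ~~\forall~\lambda > 0,
\end{equation}
and the same implication holds for $q_j$. By (\ref{formula}),
\[
p_j(\lambda) \leq e\, q_j(C\lambda)^{1/C} \quad \mbox{and} \quad
q_j(\lambda) \leq e\left(p_j(C\lambda)^{1/C} + e^{-2^j/C}\right).
\]
So $\sum_j p_j(\lambda)$ converges for all $\lambda$ if and only if $\sum_j q_j(\lambda)$ does. ~$\Box$

\vskip 0.3cm

\noindent {\it Proof of Corollary \ref{C2}}~~Suppose that the conclusion of (i) fails. By the first paragraph of the
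preceding proof and (\ref{powers}), $\sum_j \PP(M_{2^j}(X) \leq \lambda a_{2^j})^{1/C} < \infty$ for all $\lambda$.
By Theorem \ref{T1}, $\sum_j \PP(M_{2^j}(Y) \leq \lambda a_{2^j}) < \infty$ for all $\lambda$. Hence
$M_n(Y)/a_n \to \infty$ a.s., a contradiction.

In (ii), the sequence $\{b_n;~n \geq 1\}$ is nondecreasing and satisfies (\ref{doubling}). Moreover, for each
$\lambda$ there is a $\lambda'$ such that $h(2\lambda a_n) \leq \lambda' b_n$ for all $n$. The same argument applies,
with Corollary \ref{C1} for $s = \varphi^{-1}(2\lambda a_n)$ in place of Theorem \ref{T1}. ~$\Box$

\vskip 0.5cm

{\bf References}

\begin{enumerate}

\item de Acosta, A. 1983. Small deviations in the functional central limit theorem with applications to functional
laws of the iterated logarithm. {\it Ann. Probab.} {\bf 11}:78-101.

\item Anderson, T. W. 1955. The integral of a symmetric unimodal function over a symmetric convex set and some
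probability inequalities. {\it Proc. Amer. Math. Soc.} {\bf 6}:170-176.

\item Aurzada, F., and Dereich, S. 2009. Small deviations of general L\'{e}vy processes. {\it Ann. Probab.}
{\bf 37}:2066-2092.

\item Bednorz, W., and Tkocz, T. 2018. Stochastic dominance and weak concentration for sums of independent symmetric
random vectors. arXiv:1802.06954.

\item Chung, K. L. 1948. On the maximum partial sums of sequences of independent random variables. {\it Trans. Amer.
Math. Soc.} {\bf 64}:205-233.

\item Einmahl, U., and Mason, D. M. 1994. A universal Chung-type law of the iterated logarithm. {\it Ann. Probab.}
{\bf 22}:1803-1825.

\item Jain, N. C., and Pruitt, W. E. 1975. The other law of the iterated logarithm. {\it Ann. Probab.}
{\bf 3}:1046-1049.

\item Kanter, M. 1977. Unimodality and dominance for symmetric random vectors. {\it Trans. Amer. Math. Soc.}
{\bf 229}:65-85.

\item Kuelbs, J., and Li, W. V. 1993. Metric entropy and the small ball problem for Gaussian measures. {\it J. Funct.
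Anal.} {\bf 116}:133-157.

\item Kwapie\'{n}, S., and Woyczy\'{n}ski, W. A. 1992. {\it Random Series and Stochastic Integrals: Single and
Multiple.} Birkh\"{a}user, Boston.

\item Ledoux, M., and Talagrand, M. 1991. {\it Probability in Banach Spaces: Isoperimetry and Processes.}
Springer-Verlag, Berlin.

\item Lehec, J. 2009. On the Yao-Yao partition theorem. {\it Arch. Math.} {\bf 92}:366-376. arXiv:1011.2123.

\item Li, D., Liang, H.-Y., and Rosalsky, A. 2017. A probability inequality for sums of independent Banach space
valued random variables. arXiv:1703.07868.

\item Lov\'{a}sz, L., Spencer, J., and Vesztergombi, K. 1986. Discrepancy of set-systems and matrices. {\it European
J. Combin.} {\bf 7}:151-160.

\item Pr\'{e}kopa, A. 1973. On logarithmic concave measures and functions. {\it Acta Sci. Math. (Szeged)}
{\bf 34}:335-343.

\item Sherman, S. 1955. A theorem on convex sets with applications. {\it Ann. Math. Statist.} {\bf 26}:763-767.

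\item Smirnov, G., and Vershynin, R. 2026. Discrepancy and Fisher information. arXiv:2605.13107.

\item Talagrand, M. 1995. Concentration of measure and isoperimetric inequalities in product spaces. {\it Publ. Math.
Inst. Hautes \'{E}tudes Sci.} {\bf 81}:73-205.

\item Yao, A. C., and Yao, F. F. 1985. A general approach to $d$-dimensional geometric queries. {\it Proceedings of
the Seventeenth Annual ACM Symposium on Theory of Computing}, 163-168.

\end{enumerate}

\end{document}
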